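# The Price of Finite Memory for Deterministic MDP Control under Temporal Logic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite Markov Decision Process (MDP) with positive costs that must satisfy a Linear Temporal Logic (LTL) formula almost surely while minimizing its average cost per cycle. An optimal policy may need infinite memory. For every fixed feasible instance, we determine up to constant factors the gap between the optimum and the best deterministic controller with $m$ memory states. If the controller is given the state of a Rabin automaton for the formula, the gap is either always zero or of order $\rho^m/m^d$, with $0<\rho\le1$ and $d\in\{0,1\}$. For rational data, $\rho$ and $d$ are computable in time polynomial in the sizes of the MDP and the automaton. The number of memory states needed for accuracy $\varepsilon$ is bounded, $\Theta(\log(1/\varepsilon))$ or $\Theta(1/\varepsilon)$, and the last case requires a circuit of probability-one transitions. If all memory is counted, the gap is either eventually zero or of order $\rho^m$ divided by a finite product of powers of $m,\ln m,\ln\ln m,\dots$. In this second setting every iterated logarithm can occur, and computing $\rho$ is NP-hard.

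## I. Introduction

This paper concerns finite Markov Decision Processes (MDPs) that perform a persistent task, such as repeated pickup and delivery by a robot with noisy actuators. The task is written in Linear Temporal Logic (LTL) and must be satisfied with probability one. Among the policies that satisfy it, one looks for a policy that is cheap in the long run.

Ding, Smith, Belta and Rus [1] proposed to minimize the average cost per cycle (ACPC), where a cycle ends whenever a designated proposition holds. Their algorithm returns a deterministic stationary policy on the product of the MDP and a Rabin automaton. Such a policy is a finite table, but it is optimal only under extra conditions. Svoreňová, Černá and Belta [2] obtained optimal policies in general, building on mean-payoff parity objectives [3], [4]. Their policies run in rounds of growing length and use infinite memory, which is sometimes unavoidable.

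Several finite substitutes are known. Rounds of a fixed length $m$ give an error of order $1/m$. Randomized stationary policies can be nearly optimal [5], using probabilities that tend to zero with the error. Deterministic policies on the product can be found by integer programming [6]. Worst-case memory requirements have also been studied for related objectives [7]–[9]. To our knowledge, none of this work determines, for a given MDP and formula, how good a deterministic controller of a given size can be.

We answer this question asymptotically for every finite MDP with positive costs and every formula, of the form used in [1], that can be satisfied almost surely. Controllers update their memory after seeing each transition, and constant factors may depend on the instance. There are two main results.

1. When the automaton state is free, as in [1], the gap with $m$ memory states is $0$, or $\Theta(\rho^m/m^d)$ with $\rho<1$ and $d\in\{0,1\}$, or $\Theta(1/m)$ (Thm. V.6). The base $\rho$ is the value of an assignment problem. In the first two cases, for rational data, we synthesize a controller with relative error $\varepsilon$ in time polynomial in the size of the product and in $\log(1/\varepsilon)$.

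2. When all memory is counted, the gap depends only on the MDP and the formula. The same three cases arise, but the exponential rate carries a correction made of iterated logarithms (Thm. V.10). Examples show that this correction can have any depth.

The exponential rates come from using the noise of the plant as a timer. The controller attends to the expensive part of the task only after it sees a long, unlikely sequence of transitions. Waiting for unlikely runs is an old device in finite-memory hypothesis testing [10], [11], and observed random choices replace random memory updates in [7]. Our contribution is to find the best timer that an MDP offers at no extra cost and to prove that no controller does better, up to a constant factor.

Sec. II fixes notation and Sec. III states the problem. Sec. IV relates memory to cost inside end components, and Sec. V adds the LTL constraint. Sec. VI works out three examples, and Sec. VII concludes.

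## II. Preliminaries

### A. Linear Temporal Logic

We use the standard semantics of LTL over a set $\Pi$ of propositions, with the operators $\bigcirc$ (next), $\mathcal U$ (until), $\Diamond$ (eventually) and $\Box$ (always) [12]. Every formula has an equivalent deterministic Rabin automaton $\mathcal R=(Q,2^\Pi,\delta,q_0,F)$, where $F=\{(L(i),K(i)):1\le i\le M\}$. A run is accepting if, for some $i$, it visits $L(i)$ finitely often and $K(i)$ infinitely often.

### B. Markov Decision Processes and end components

**Definition II.1 (Labeled MDP).** A labeled MDP $\mathcal M=(S,U,P,s_0,\Pi,\mathcal L,g)$ has a finite state set $S$, finite nonempty control sets $U(s)$, transition probabilities $P(s,u,s')$, an initial state $s_0$, labels $\mathcal L(s)\subseteq\Pi$ and costs $g(s,u)>0$.

A policy may randomize and may depend on the whole history. We write $g_{\min}$ and $g_{\max}$ for the extreme costs and $p_{\min}$ for the least positive transition probability. The number of states of the MDP under discussion is $n$.

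A *pair* $(x,a)$ is a state with an available control. An *edge* is a triple $(x,a,x')$ with $P(x,a,x')>0$, and its *weight* is $-\ln P(x,a,x')$. The weight $w$ of a walk is the sum of its edge weights. A *circuit* is a nonempty closed walk that repeats no state; self-loops are circuits. An edge or circuit is *sure* if its weight is zero and *noisy* otherwise.

An *end component* (EC) is a nonempty set of pairs whose edges stay among its states and form a strongly connected graph. Maximal ECs (MECs) have disjoint state sets. We use three standard facts [12], [13].

- Under any policy, the pairs used infinitely often almost surely form an EC.
- The maximal probability of reaching a set while using only prescribed pairs is attained by a deterministic stationary policy, computable in polynomial time.
- For any target state of an EC, some deterministic stationary policy stays in the EC and reaches the target in at most $np_{\min}^{-n}$ expected stages. We call it a *homing policy*.

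The *product* $\mathcal P$ of $\mathcal M$ and $\mathcal R$ starts at $(s_0,q_0)$. Under control $u$ it moves from $(s,q)$ to $(s',\delta(q,\mathcal L(s)))$ with probability $P(s,u,s')$, at cost $g(s,u)$. We keep only its reachable states. An EC of $\mathcal P$ is *accepting* for index $i$ if it avoids $L(i)$ and meets $K(i)$. The maximal such ECs are the *accepting maximal end components* (AMECs) for $i$.

## III. Problem Formulation

As in [1], let $\phi=\Box\Diamond\pi\wedge\psi$, where $\pi\in\Pi$ and $\psi$ is any LTL formula. Let $\mathbf 1_\pi$ be the indicator of the states that satisfy $\pi$. Each visit to such a state completes a cycle. With $C_N$ equal to one plus the number of cycles completed by stage $N$, the ACPC of a policy is

$$J=\limsup_{N\to\infty}E\Big\{\frac{\sum_{k=0}^N g(s_k,u_k)}{C_N}\Big\}.$$

We assume throughout that some policy satisfies $\phi$ almost surely. Let $J^\star$ be the infimum of $J$ over all such policies. If $\pi$ holds everywhere, $J$ is the usual average cost per stage.

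**Definition III.1 (Controller).** A controller for an MDP is a finite set of *nodes*. Each node $v$ lies over a state $x_v$ and applies a control $a_v$. For each edge $(x_v,a_v,x')$ it has one successor node over $x'$. One node over the initial state is initial, and nodes unreachable from it are discarded. The controller has *$m$ memory states* if at most $m$ nodes lie over each state.

Equivalently, a controller is a deterministic machine with memory $\{1,\dots,m\}$. It chooses the control from the state and the memory, and it updates the memory from its old value and the observed transition.

The nodes of a controller form a finite Markov chain. For a recurrent class $R$ with stationary distribution $p$, put

$$\lambda(R)=\frac{\sum_{v\in R}p(v)g(x_v,a_v)}{\sum_{v\in R}p(v)\mathbf 1_\pi(x_v)}.$$

If every recurrent class visits $\pi$, then

$$J=\sum_R\Pr\{\text{reach }R\}\,\lambda(R).\tag{1}$$

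Indeed, the ratio defining $J$ converges almost surely by the ergodic theorem. It is at most $(N+1)g_{\max}$, and $C_N$ is at least linear in $N$ outside an event of exponentially small probability. Hence the expectations converge too.

**Problem III.2.** Let $J^\star+\Delta(m)$ be the least ACPC of a controller for $\mathcal M$ that has $m$ memory states and satisfies $\phi$ almost surely, with $\Delta(m)=\infty$ if there is none. Define $\Delta_{\mathcal P}(m)$ in the same way from controllers for $\mathcal P$. Determine both functions up to constant factors as $m\to\infty$.

The policies sought in [1] are the controllers for $\mathcal P$ with one memory state. A controller for $\mathcal P$ can ignore the automaton state, and a controller for $\mathcal M$ can store it. Therefore

$$\Delta(|Q|m)\le\Delta_{\mathcal P}(m)\le\Delta(m).\tag{2}$$

**Remark III.3 (Conventions).** Constants in $O$, $\Omega$ and $\Theta$ may depend on the instance, but not on $m$ or on the controller. If the memory update sees only one end of each transition, the required memory changes by at most a constant factor. This may change $\rho$, but it does not change the three cases.

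## IV. Solving the Memory Problem in End Components

### A. Optimality conditions and cores

Fix an EC $E$ that contains a state satisfying $\pi$. Let $\lambda_E>0$ be the minimum of $\sum\xi(x,a)g(x,a)$ over nonnegative vectors $\xi$ on $E$ such that

$$\sum_a\xi(x,a)=\sum_{x',a}\xi(x',a)P(x',a,x)\ \text{ for all }x,\qquad\sum_{x,a}\xi(x,a)\mathbf 1_\pi(x)=1.\tag{3}$$

Duality gives a function $h$ for which the *slack*

$$\ell(x,a)=g(x,a)-\lambda_E\mathbf 1_\pi(x)+\sum_{x'}P(x,a,x')h(x')-h(x)$$

is nonnegative on $E$. Up to a shift of $h$, this is the inequality form of the Bellman equation in [1]. By strict complementarity [14], we can choose $h$ and an optimal $\xi$ so that $\ell(x,a)=0$ exactly when $\xi(x,a)>0$. This $\xi$ has the largest support among optimal solutions. Since $\xi$ is a stationary flow, its support is a union of ECs with disjoint state sets.

**Definition IV.1 (Cores).** These ECs are the *cores* of $E$. We call $E$ *tight* if it is its own core.

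The restriction of $\xi$ to a core $D$ has zero slack and positive cost, so it can be normalized to an optimal solution of (3). Hence $\lambda_D=\lambda_E$ and $D$ is tight. Also, if $E\subseteq E'$ and $\lambda_E=\lambda_{E'}$, then every core of $E$ lies in a core of $E'$, because an optimal flow for $E$ is optimal for $E'$.

For a recurrent class $R$ with pairs in $E$, let $\bar\ell(R)=\sum_vp(v)\ell(x_v,a_v)$. The terms in $h$ cancel by stationarity, so

$$\bar\ell(R)=\sum_vp(v)g(x_v,a_v)-\lambda_E\sum_vp(v)\mathbf 1_\pi(x_v).$$

It follows that

$$\bar\ell(R)\le\lambda(R)-\lambda_E\le\frac{2\lambda_E}{g_{\min}}\,\bar\ell(R),\tag{4}$$

where the second inequality assumes $\bar\ell(R)\le g_{\min}/2$.

### B. Circuit packings and controllers

Inside a core the controller pays no slack. It can postpone a costly exit in two ways: by waiting for unlikely edges, and by counting laps of a sure circuit. The next definition measures both.

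**Definition IV.2 (Packing).** A packing $f$ of a core $D$ assigns a real number $f_c\ge0$ to each circuit $c$ of $D$. Its *load* on a state $x$ is $f[x]=\sum_{c\ni x}f_c$. Its *score* is

$$\Psi(f)=W(f)+\ln(1+Z(f)),\qquad W(f)=\sum_cf_c\,w(c),\qquad Z(f)=\sum_{c\text{ sure}}f_c.$$

**Proposition IV.3.** Let $D$ be a core of $E$, let $\omega$ be a fixed walk in $E$, and let $f$ be a packing of $D$. There is a controller that starts in $D$, uses only pairs of $E$, and has at most $f[x]+O(1)$ nodes over each state $x$. Its nodes form one recurrent class $R$, which contains a walk over $\omega$ and satisfies $\bar\ell(R)=O(e^{-\Psi(f)})$.

*Proof.* Let $c_0$ be a sure circuit of $D$ with the largest multiplicity, and let $o$ be a state on it. If there is no sure circuit, take any state $o$ of $D$ and omit $c_0$ below.

We build a walk from $o$ in two parts. The first part makes $\lfloor f_{c_0}\rfloor$ laps of $c_0$. It then goes to each noisy circuit $c$ in turn, by a shortest walk in $D$, and makes $\lfloor f_c\rfloor$ laps of it. The second part goes to the start of $\omega$ by a shortest walk in $E$, follows $\omega$, and takes one more edge of $E$.

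Create one node for each edge occurrence in this walk, and let $v_0$ be the first. The controller advances through these nodes as long as the MDP takes the prescribed edges. After a deviation in the first part, it runs a homing policy of $D$ for $o$. After a deviation in the second part, or at the end of the walk, it runs a homing policy of $E$ for $o$. In either case it passes to $v_0$ at $o$. The connecting walks, the second part and the homing policies use $O(1)$ nodes. Every node leads to $v_0$, so there is one recurrent class.

Consider one round between visits to $v_0$. Slack is paid only if the first part is completed, which has probability $O(e^{-W(f)})$. The rest of the round then has expected length $O(1)$. On the other hand, the laps of $c_0$ are always completed. So every round has length at least $\max\{1,\lfloor f_{c_0}\rfloor\}=\Omega(1+Z(f))$. The mean slack is the expected slack of a round divided by its expected length, which gives the bound. ∎

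The converse holds for arbitrary controllers, including those whose nodes branch and merge.

**Proposition IV.4.** Let $R$ be a recurrent class whose pairs lie in $E$ and include a pair of positive slack. There are a core $D$ of $E$ and an integer packing $f$ of $D$ such that $f[x]$ is at most the number of nodes of $R$ over $x$, for every $x$, and $\bar\ell(R)=\Omega(e^{-\Psi(f)})$.

*Proof.* Call a node *lossy* if its pair has positive slack. Let $\zeta$ be the stationary mass of the lossy nodes, so that $\bar\ell(R)=\Omega(\zeta)$. If $\zeta\ge1/2$, take $f=0$. Otherwise choose a core $D$ such that the set $R_D$ of nodes with pairs in $D$ has mass at least $1/(2n)$. Cores have disjoint state sets, so every successor of a node of $R_D$ is in $R_D$ or is lossy.

For each $v\in R_D$, fix a path of distinct nodes that stays in $R_D$ until it ends at a lossy node. Let $W_v$ be its weight. Along any edge from $v'$ to $v''$, stationarity makes $p(v'')$ at least $p(v')$ times the probability of that edge. Hence

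$$p(v)\le\zeta e^{W_v}.\tag{5}$$

Let $\Gamma$ be the path with the largest weight $W$. We do not count its last node as a member of $\Gamma$. Let $t$ be the length of its longest run of sure edges. Let $w_0$ be the least positive edge weight in the MDP, or $1$ if there is none.

For each $j$, at most $t+1$ nodes of $\Gamma$ are preceded by exactly $j$ noisy edges. The argument for (5), applied to the rest of $\Gamma$, bounds the mass of each by $\zeta e^{W-jw_0}$. Thus

$$p(\Gamma)\le\zeta e^W\,\frac{t+1}{1-e^{-w_0}}.\tag{6}$$

Let $N_x$ be the number of nodes of $R_D\setminus\Gamma$ over $x$. Put $b=\max_c\min_{x\in c}N_x$, where $c$ ranges over the circuits of $D$, and let $c^*$ attain the maximum. The set $X_b$ of states of $D$ with $N_x\le b$ meets every circuit of $D$.

A chain started in $R_D$ therefore visits, at one of the times $0,\dots,n$, either a lossy node or a node of $R_D$ over $X_b$. At most $nb$ nodes of the second kind lie outside $\Gamma$. A union bound for the stationary chain gives

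$$\frac1{2n}\le p(R_D)\le(n+1)\big(\zeta+p(\Gamma)+nb\,\zeta e^W\big).$$

Together with (6), this yields

$$1/\zeta=O\big(e^W(1+t+b)\big).\tag{7}$$

Now project $\Gamma$ to a walk in $D$ and erase circuits from it until none remains, starting with those inside the longest sure run. Fewer than $n$ edges remain, so the erased circuits have total weight $W-O(1)$. At least $t/n-1$ of them are sure.

Let $f$ consist of the erased circuits and $b$ copies of $c^*$. The former are charged to distinct nodes of $\Gamma$ and the latter to nodes outside $\Gamma$, so the load condition holds. If $c^*$ is sure, its copies add $b$ to $Z(f)$. Otherwise they multiply $e^{W(f)}$ by at least $1+bw_0$. In both cases $e^{\Psi(f)}=\Omega(e^W(1+t+b))$, and (7) completes the proof. ∎

### C. Sharing memory among several cores

Different recurrent classes may compete for memory. To express this, give every state a *color*. For cores $D_1,\dots,D_r$, with $r\ge1$, define

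$$\Phi(m)=\max\ \min_{1\le j\le r}\Psi(f^j).\tag{8}$$

The maximum is over packings $f^j$ of $D_j$ whose total load on the states of each color is at most $m$. Write $\Lambda_0=m$ and $\Lambda_i=\ln\Lambda_{i-1}$.

**Proposition IV.5.** There are $k\le r$ and nonnegative numbers $\gamma,\theta_1,\dots,\theta_k$, with $\sum_{i=1}^k\theta_i\le1$, such that

$$\Phi(m)=\gamma m+\sum_{i=1}^k\theta_i\Lambda_i+O(1).\tag{9}$$

If every $D_j$ has a noisy circuit, then $\gamma>0$. Otherwise $\Phi(m)=\ln m+O(1)$.

*Proof.* Fix $z\in\mathbb R_{\ge0}^r$. Consider the linear program that maximizes $t$ subject to the load constraints and

$$W(f^j)+\ln(1+z_j)\ge t,\qquad Z(f^j)\ge z_j\qquad(1\le j\le r).$$

Call $z$ *feasible* if this program is feasible. Then $\Phi(m)$ is the largest value of the program over feasible $z$.

Let $I$ be the set of $j$ for which $D_j$ has a sure circuit. Every feasible $z$ is supported on $I$ and has entries at most $nm$. Conversely, every $z$ supported on $I$ with entries at most $m/(rn)$ is feasible.

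The dual has nonnegative variables $\beta_j$, $\eta_j$ and a nonnegative price for each color. Its constraints are $\sum_j\beta_j=1$ and

$$y(c)\ge\beta_jw(c)+\eta_j\mathbf 1\{c\text{ is sure}\}\qquad\text{for each circuit }c\text{ of }D_j,$$

where $y(c)$ is the total price of the states of $c$. These constraints do not involve $m$ or $z$. Let $\mathcal Y$ be the finite set of dual vertices, and let $\gamma_\nu$ be the sum of the color prices at $\nu\in\mathcal Y$. Then

$$\Phi(m)=\max_{z\text{ feasible}}\ \min_{\nu\in\mathcal Y}A_\nu(z),\qquad A_\nu(z)=\gamma_\nu m+\sum_j\big(\beta_{\nu j}\ln(1+z_j)-\eta_{\nu j}z_j\big).$$

Put $\mathcal Y_{-1}=\mathcal Y$ and $\theta_0=\gamma=\min_\nu\gamma_\nu$, and let $\mathcal Y_0$ be the set of minimizers. For $i\ge1$, define

$$I_i=\{j\in I\setminus(I_1\cup\dots\cup I_{i-1}):\ \eta_{\nu j}=0\text{ for all }\nu\in\mathcal Y_{i-1}\},\qquad\theta_i=\min_{\nu\in\mathcal Y_{i-1}}\sum_{j\in I_i}\beta_{\nu j},$$

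and let $\mathcal Y_i\subseteq\mathcal Y_{i-1}$ be the set of minimizers. Stop at the first $k\ge0$ with $I_{k+1}=\emptyset$. The sets $I_i$ are disjoint, so $k\le r$. Evaluating at a vertex of $\mathcal Y_k$ gives $\sum_{i\ge1}\theta_i\le1$. Let $T=\sum_{i=0}^k\theta_i\Lambda_i$.

For the lower bound, set $z_j=\tau\Lambda_{i-1}$ for $j\in I_i$ and $z_j=0$ elsewhere, where $\tau>0$ is a small constant. This $z$ is feasible. If $\nu\in\mathcal Y_k$, all products $\eta_{\nu j}z_j$ vanish and $A_\nu(z)=T+O(1)$.

Any other $\nu$ lies in $\mathcal Y_{i-1}\setminus\mathcal Y_i$ for some $0\le i\le k$. The positive terms of $A_\nu(z)$ then have the same coefficients of $\Lambda_0,\dots,\Lambda_{i-1}$ as $T$, and a strictly larger coefficient of $\Lambda_i$. Negative terms come only from $I_{i+1},\dots,I_k$ and total $O(\tau\Lambda_i)$. So $A_\nu(z)\ge T$ for small $\tau$ and large $m$. This proves $\Phi(m)\ge T-O(1)$.

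For the upper bound, let $z$ be a maximizer. We show by induction on $i\le k$ that

$$z_j=O(\Lambda_i)\qquad\text{for }j\notin I_1\cup\dots\cup I_i.\tag{10}$$

Feasibility gives the case $i=0$. Suppose (10) holds for all indices below $i$. Then $\ln(1+z_j)\le\Lambda_{i'}+O(1)$ for $j\in I_{i'}$ with $i'<i$, and $\ln(1+z_j)\le\Lambda_i+O(1)$ for all other $j$. Given $j\in I\setminus(I_1\cup\dots\cup I_i)$, choose $\nu\in\mathcal Y_{i-1}$ with $\eta_{\nu j}>0$. We obtain

$$T-O(1)\le A_\nu(z)\le\sum_{i'<i}\theta_{i'}\Lambda_{i'}+\Lambda_i+O(1)-\eta_{\nu j}z_j,$$

which proves (10).

Finally, let $z^*$ be the largest entry of $z$ outside $I_1\cup\dots\cup I_k$, or zero if there is none. If $z^*=0$, then (10) gives $A_\nu(z)\le T+O(1)$ for any $\nu\in\mathcal Y_k$. If $z^*=z_j>0$, then $I_{k+1}=\emptyset$ provides a vertex $\nu\in\mathcal Y_k$ with $\eta_{\nu j}>0$, and

$$A_\nu(z)\le T+O(1)+\ln(1+z^*)-\eta_{\nu j}z^*\le T+O(1).$$

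This proves (9).

For the last claims, give each core one circuit, noisy if possible, with multiplicity $m/(rn)$. The least score is linear in $m$ if all these circuits are noisy, and it is at least $\ln m-O(1)$ in any case. A core without noisy circuits has score at most $\ln(1+nm)$. ∎

## V. Synthesizing Finite-Memory Controllers under LTL Constraints

### A. Choosing the end components

The following definition lets us treat $\Delta_{\mathcal P}$ and $\Delta$ together.

**Definition V.1 (Constrained MDP).** A constrained MDP $\mathcal N$ is an MDP with an initial state $x_0$, a coloring of its states, a family of *good* ECs and a class of *valid* controllers. Each good EC contains a state satisfying $\pi$ and a distinguished walk, called its *witness*. Two conditions are required.

- **(V1)** The pairs of each recurrent class of a valid controller form a good EC.
- **(V2)** A controller is valid if each of its recurrent classes has its pairs in some good EC and contains a walk over the witness of that EC.

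For a MEC $B$ that contains a good EC, let $\lambda_B^{\min}$ be the least $\lambda_E$ over good $E\subseteq B$. The good ECs attaining this minimum are *optimal*. We call $B$ *exact* if one of them is tight.

Consider the auxiliary problem in which a policy must almost surely stop in such a MEC $B$, and pays only $\lambda_B^{\min}$. Let $V(x)$ be the infimum of the expected payment from $x$, with $V(x)=\infty$ if almost-sure stopping is impossible. This selection problem also appears in [2]. We assume $V(x_0)<\infty$.

The function $V$ is constant on each MEC and satisfies

$$V(x)\le\sum_{x'}P(x,a,x')V(x'),\qquad V(x)\le\lambda_B^{\min}\ \text{ for }x\text{ in }B.\tag{11}$$

A pair is *conserving* if the first inequality is a finite equality. A MEC is *terminal* if the second is an equality. A family of terminal MECs is *sufficient* if its union can be reached almost surely from $x_0$ using only conserving pairs. A deterministic stationary policy then does so, and stopping on first arrival has expected payment $V(x_0)$.

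**Proposition V.2.** There are $\varepsilon_0,\alpha_0>0$ with the following property. If a stopping policy has expected payment at most $V(x_0)+\varepsilon_0$, then the terminal MECs in which it stops with probability at least $\alpha_0$ form a sufficient family. In particular, a sufficient family exists.

*Proof.* There are finitely many families, and maximal reachability probabilities are attained. So for some $\tau>0$, no insufficient family can be reached by conserving pairs with probability above $1-2\tau$.

A policy that stops almost surely visits only states with finite $V$. By telescoping, its expected payment minus $V(x_0)$ is the expected sum of the differences between the two sides of (11), over its moves and its final stop. Let $\delta_0>0$ be a lower bound on the positive differences, and put $\varepsilon_0=\tau\delta_0/2$ and $\alpha_0=\tau/n$.

The probability of using a nonconserving pair or stopping in a nonterminal MEC is then at most $\tau/2$. Terminal MECs with stopping probability below $\alpha_0$ account for at most $\tau$. The remaining terminal MECs are thus reached by conserving pairs with probability above $1-2\tau$. ∎

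A *design* is a sufficient family together with, for each member that is not exact, a core of one of its optimal good ECs. Let $\Phi^\star(m)$ be the largest value of (8) over the lists of cores given by designs. Let $V(x_0)+\Delta_{\mathcal N}(m)$ be the least ACPC of a valid controller with at most $m$ nodes of each color.

**Proposition V.3.** If the exact terminal MECs form a sufficient family, then $\Delta_{\mathcal N}(m)=0$ for all large $m$. Otherwise $\Phi^\star$ has an expansion of the form (9), and

$$\Delta_{\mathcal N}(m)=\Theta\big(e^{-\Phi^\star(m)}\big).$$

In both cases, $V(x_0)$ is the infimum of the ACPC over valid controllers.

*Proof.* In the second case every design lists at least one core. There are finitely many designs, so $\Phi^\star$ has the lexicographically largest of their expansions. In particular, $\Phi^\star(m)\to\infty$, and shifting $m$ by a constant changes $\Phi^\star$ by $O(1)$.

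For the upper bound, fix a design and optimal packings for the budget $m-m_0$, where $m_0$ is a large constant. Reach the sufficient family by a stationary policy that uses conserving pairs. On entering a member $B$, home to the start of the controller of Prop. IV.3 and run that controller, with $\omega$ the witness of the chosen good EC. If $B$ is exact, use a tight optimal EC and $f=0$; no slack is then paid.

The resulting controller is valid by (V2) and has at most $m$ nodes of each color. By (1) and (4), its gap is zero if all members are exact. Otherwise the best design gives the gap $O(e^{-\Phi^\star(m)})$.

For the lower bound, take a valid controller with at most $m$ nodes of each color and ACPC $V(x_0)+\varepsilon$. Let $B(R)$ be the MEC containing the pairs of the recurrent class $R$. By (1),

$$\varepsilon=\sum_R\Pr\{\text{reach }R\}\big(\lambda(R)-\lambda^{\min}_{B(R)}\big)+\Big(\sum_R\Pr\{\text{reach }R\}\,\lambda^{\min}_{B(R)}-V(x_0)\Big).$$

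Each term of the first sum is nonnegative by (V1) and (4). The last bracket is nonnegative because stopping on entry to a recurrent class is a stopping policy. Hence $\varepsilon\ge0$, which settles the first case.

In the second case we may assume that $\varepsilon$ is below any fixed positive constant, since $\Phi^\star\ge0$. Prop. V.2 gives a sufficient family in which every member is the final MEC with probability at least $\alpha_0$. Each member $B$ therefore carries a recurrent class $R_B$ with

$$\lambda(R_B)-\lambda_B^{\min}\le\varepsilon/\alpha_0.$$

There are finitely many ECs, so for small $\varepsilon$ the good EC formed by the pairs of $R_B$ is optimal. If $B$ is not exact, this EC is not tight, and $R_B$ uses a pair of positive slack. Prop. IV.4 and (4) then give a core and a packing $f^B$ with $\varepsilon=\Omega(e^{-\Psi(f^B)})$.

The classes $R_B$ are disjoint, so these packings together respect the budget $m$. Their least score is at most $\Phi^\star(m)$, and therefore $\varepsilon=\Omega(e^{-\Phi^\star(m)})$. ∎

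### B. Controllers on the product

We regard $\mathcal P$ as a constrained MDP in which each state has its own color. The valid controllers are those that satisfy $\phi$ almost surely, and the good ECs are the accepting ones. A witness is a walk through a state in the corresponding set $K(i)$. Conditions (V1) and (V2) follow from the Rabin condition. Every accepting EC contains a state satisfying $\pi$, because some path satisfying $\phi$ eventually stays in it.

The next statement is essentially the characterization of the optimum in [2]. We include a short proof.

**Proposition V.4.** On the product, $V(x_0)=J^\star$.

*Proof.* Take any policy that satisfies $\phi$ almost surely. The pairs used infinitely often almost surely form an accepting EC $E$. Hence $V$ is finite at every visited state, and $V(x_k)$ is a bounded submartingale by (11).

Sum the inequalities $\ell\ge0$ for $E$ along the path. The strong law for bounded martingale differences gives $\sum_{k\le N}g(x_k,a_k)\ge\lambda_EC_N-o(N)$ almost surely. The left side is at least $Ng_{\min}$, so the lower limit of the cost per cycle is at least $\lambda_E\ge\lim_kV(x_k)$. Fatou's lemma gives $J\ge V(x_0)$. The reverse inequality for $J^\star$ follows from Prop. V.3. ∎

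For a core $D$, define

$$\rho_D=\min_{\mathcal F}\ \prod_{c\in\mathcal F}e^{-w(c)},\tag{12}$$

where $\mathcal F$ ranges over families of state-disjoint circuits of $D$, including the empty family. Call a state *avoidable* if some minimizing family omits it. Put $d_D=1$ if $D$ has a sure circuit all of whose states are avoidable, and $d_D=0$ otherwise.

**Proposition V.5.** For a single core $D$ whose states have distinct colors,

$$\Phi(m)=m\ln(1/\rho_D)+d_D\ln m+O(1).$$

*Proof.* Let $\gamma=\ln(1/\rho_D)$. A packing with loads at most one induces a circulation on edges with unit capacities at the states. By integrality of network flows [15], this circulation is a convex combination of families of disjoint circuits. Thus $W(f)\le\gamma$, with equality only if all these families minimize (12). After scaling,

$$\gamma m\le\Phi(m)\le\gamma m+\ln(1+nm).$$

Suppose $d_D=1$, and let $c$ be the corresponding sure circuit. For each state of $c$, choose a minimizing family that omits it. Average these families and add $c$ with multiplicity $1/n$. All loads are at most one, and scaling by $m$ gives a score of at least $\gamma m+\ln m-O(1)$.

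Suppose $d_D=0$. Then a packing with loads at most one and $W(f)=\gamma$ has $Z(f)=0$. Otherwise, deleting a sure circuit would preserve $W(f)$ and leave load below one on each of its states, so all of them would be avoidable. By checking the finitely many vertices of the packing polytope, we find $\eta>0$ with $W(f)+\eta Z(f)\le\gamma$ throughout that polytope. With budget $m$ this gives

$$\Psi(f)\le\gamma m-\eta Z(f)+\ln(1+Z(f))\le\gamma m+O(1).\qquad∎$$

**Theorem V.6.** Let $\mathcal M$ be a finite MDP with positive costs in which $\phi$ can be satisfied almost surely. Exactly one of the following holds:

- **(i)** $\Delta_{\mathcal P}(m)=0$ for every $m\ge1$;
- **(ii)** $\Delta_{\mathcal P}(m)=\Theta(\rho^m/m^d)$, with $0<\rho<1$ and $d\in\{0,1\}$;
- **(iii)** $\Delta_{\mathcal P}(m)=\Theta(1/m)$.

Case (iii) requires a sure circuit in $\mathcal M$. For rational data, $\rho$ is rational, and the case, $\rho$ and $d$ can be computed in time polynomial in the sizes of $\mathcal M$ and $\mathcal R$.

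*Proof.* Every optimal good EC lies in an optimal AMEC, and its cores lie in cores of that AMEC. Enlarging a core cannot decrease (8), so it is enough to consider cores of optimal AMECs. By the properties noted after Def. IV.1, a MEC is exact if and only if one of these cores meets the set $K(i)$ of its AMEC.

Give exact terminal MECs the highest *rank*. Give any other terminal MEC the lexicographically largest value of $(1/\rho_D,d_D)$ among the cores of its optimal AMECs. Choose the highest rank such that the terminal MECs of at least that rank form a sufficient family, and call this family $\mathcal S$.

Suppose all members of $\mathcal S$ are exact. In each member, choose a core that meets its set $K(i)$. On that core use a homing policy for a state in $K(i)$. On the rest of the MEC, use a stationary policy that stays in the MEC and reaches the core. Outside $\mathcal S$, use a stationary policy that reaches $\mathcal S$ by conserving pairs. The combined policy is stationary, satisfies $\phi$ almost surely and has ACPC $J^\star$. This is case (i).

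Otherwise let the chosen rank be $(1/\rho,d)$. Distinct MECs share no color, so (8) is the minimum of the values for the individual cores. Props. V.3–V.5 give $\Delta_{\mathcal P}(m)=\Theta(\rho^m/m^d)$. If $\rho<1$, this is case (ii). If $\rho=1$, the relevant core has only sure circuits. The empty family then minimizes (12), so $d=1$ and we are in case (iii). A circuit of this core projects to a closed walk of sure edges in $\mathcal M$.

It remains to check the running time. AMECs and sufficiency are computed by graph algorithms. The numbers $\lambda_E$ for the AMECs and the function $V$ are computed by linear programming. Cores are found by maximizing each variable over the optimal face of (3).

Finally, (12) is an assignment problem with products in place of sums. Its entry $(x,x')$ is the least probability of an edge of $D$ from $x$ to $x'$. If there is no such edge, the entry is $1$ on the diagonal and forbidden elsewhere. The shortest augmenting path method [15] solves it using products and quotients of $O(n)$ entries. A state is avoidable exactly when deleting its row and column leaves the minimum unchanged. ∎

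Thus the stationary policies considered in [1] include an optimal policy whenever any controller is optimal. In case (ii), the least $m$ with $\Delta_{\mathcal P}(m)\le\varepsilon$ is

$$m=\frac{\ln(1/\varepsilon)-d\ln\ln(1/\varepsilon)}{\ln(1/\rho)}+O(1).$$

Alg. 1 is a simplified construction with explicit bounds. It uses one circuit in each MEC, so it attains the right order of memory but not always the best $\rho$.

> **Algorithm 1: Deterministic synthesis on the product**
>
> **Input:** $\mathcal P$ with rational data, and $0<\varepsilon\le1$.
>
> 1. Compute $\mathcal S$ as in the proof of Thm. V.6. Outside $\mathcal S$ and on its exact members, use the stationary policies given there.
> 2. Put $H=2np_{\min}^{-n}g_{\max}/g_{\min}$.
> 3. In each remaining member $B$, choose a core $D$ attaining its rank, with AMEC $\mathcal C$ and index $i$.
> 4. If $\rho_D<1$, choose a circuit $c$ of $D$ of probability at most $1/2$ and put $k=\lceil\log_2(H/\varepsilon)\rceil$. Otherwise choose any circuit $c$ of $D$ and put $k=\lceil H/\varepsilon\rceil$.
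> 5. On entering $B$, home to a state $o$ of $c$ and repeat the following round. Attempt $k$ consecutive laps of $c$. After a deviation, home to $o$ in $D$. After $k$ successful laps, home in $\mathcal C$ to a state in $K(i)$ and then to $o$.

**Proposition V.7.** The output of Alg. 1 satisfies $\phi$ almost surely and has ACPC at most $(1+\varepsilon)J^\star$. It has one memory state in case (i), at most $\lceil\log_2(H/\varepsilon)\rceil+4$ in case (ii), and at most $\lceil H/\varepsilon\rceil+4$ in case (iii). In cases (i) and (ii), the running time is polynomial in the size of $\mathcal P$ and in $\log(1/\varepsilon)$.

*Proof.* If $\rho_D<1$, some pair of $D$ has two successors and hence an edge of probability at most $1/2$. This edge lies on a circuit, so step 4 is possible. Over each state there are at most $k$ lap nodes and four homing nodes. Every round stays in $\mathcal C$ and visits $K(i)$ with a fixed positive probability, so $\phi$ holds almost surely.

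The first phase of a round consists of the attempted laps and any homing in $D$. It starts and ends at $o$ and pays no slack. If its expected cost is $A$, then it completes $A/\lambda_B^{\min}$ cycles in expectation. We have $A\ge g_{\min}$, and $A\ge kg_{\min}$ if $c$ is sure.

The trip to $K(i)$ and back has expected cost at most $Hg_{\min}$. If $c$ is noisy, the trip occurs with probability at most $2^{-k}$. In both cases it adds at most $\varepsilon A$ to the expected cost of the round. The ACPC in $B$ is therefore at most $(1+\varepsilon)\lambda_B^{\min}$, and (1) gives the cost bound. The running time follows because $\log H$ is polynomial in the input size. ∎

### C. Counting all memory

A small controller for $\mathcal M$ need not know the automaton state, and (2) loses a factor $|Q|$ in the exponent. To avoid this loss, we record at each node all automaton states that can occur there. The construction adapts the annotation of memory states by recurrent classes used for POMDPs in [16].

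**Definition V.8 (Marked MDP).** A *marking* is a map $\kappa:Q\to\{\bot,0,1,\dots,M\}$ such that $\kappa(q)=i\ge1$ implies $q\notin L(i)$. The marked MDP $\mathcal N$ has states $(s,\kappa)$, and the color of $(s,\kappa)$ is $s$.

A control at $(s,\kappa)$ consists of $u\in U(s)$ and a marking $\kappa_{s'}$ for each successor $s'$. For every such $s'$ and every $q$, with $q'=\delta(q,\mathcal L(s))$, we require

$$\kappa(q)\ne\bot\ \Rightarrow\ \kappa_{s'}(q')\ne\bot,\qquad\kappa(q)=i\ge1\ \Rightarrow\ \kappa_{s'}(q')=i.$$

This control costs $g(s,u)$ and leads to $(s',\kappa_{s'})$ with probability $P(s,u,s')$. The initial state is $(s_0,\kappa_0)$, where $\kappa_0(q_0)=0$ and $\kappa_0=\bot$ elsewhere. We repeatedly delete states without controls and controls leading to deleted states, and then keep the reachable part.

Here $\bot$ means that $q$ cannot occur, $0$ means that it can, and $i\ge1$ commits it to the $i$th Rabin pair. Call $(\kappa,q)$ *successful* if $\kappa(q)=i\ge1$ and $q\in K(i)$.

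A walk from $(s,\kappa)$ is a *witness* if, for every $q$ with $\kappa(q)\ne\bot$, running the automaton from $q$ along the walk produces a successful combination at some position. An EC is good if it contains a witness, and we distinguish one such walk. A controller is valid if each recurrent class contains a walk over some witness. Conditions (V1) and (V2) then hold by definition.

**Proposition V.9.** Every good EC of $\mathcal N$ contains a state satisfying $\pi$. Forgetting the markings turns a valid controller for $\mathcal N$ into a controller for $\mathcal M$ that satisfies $\phi$ almost surely. Every controller for $\mathcal M$ that satisfies $\phi$ almost surely arises in this way, after one node is added.

*Proof.* Along any path of $\mathcal N$ from its initial state, the actual automaton state is never marked $\bot$. Once it is marked $i\ge1$, it keeps that mark and avoids $L(i)$. A path that traverses a witness infinitely often therefore visits $K(i)$ infinitely often for this $i$, and satisfies $\phi$. Such a path can eventually stay in any given good EC, which proves the first claim. Under a valid controller almost every path is of this kind, which proves the second.

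For the third claim, consider the Markov chain on pairs $(v,q)$ of a node and an automaton state. Each reachable recurrent class of this chain avoids $L(i)$ and meets $K(i)$ for some $i$; fix one such index for each class. Put $\kappa_v(q)=\bot$ if $(v,q)$ is unreachable, $\kappa_v(q)=0$ if it is reachable and transient, and $\kappa_v(q)=i$ if it lies in a reachable recurrent class with index $i$.

These markings satisfy Def. V.8 along every edge of the controller. Add a new initial node with marking $\kappa_0$, and give it the control and successors of the old initial node. We obtain a controller for $\mathcal N$ with the same behavior in $\mathcal M$.

To see that it is valid, let $v$ be a recurrent node. From every reachable pair of a node and an automaton state, some walk leads to a successful combination. Take the states $q$ with $\kappa_v(q)\ne\bot$ one at a time. Follow the walk constructed so far from $(v,q)$, and append a walk from the resulting pair to a successful combination. The final walk lies in the recurrent class of $v$ and lies over a witness. ∎

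**Theorem V.10.** Let $\mathcal M$ be a finite MDP with positive costs in which $\phi$ can be satisfied almost surely. In case (i) of Thm. V.6, $\Delta(m)=0$ for all $m\ge|Q|$. In case (iii), $\Delta(m)=\Theta(1/m)$. In case (ii), there are $0<\rho<1$, an integer $k\ge0$ and nonnegative numbers $\theta_1,\dots,\theta_k$ with sum at most one such that

$$\Delta(m)=\Theta\!\left(\frac{\rho^m}{m^{\theta_1}(\ln m)^{\theta_2}\cdots\Lambda_{k-1}^{\theta_k}}\right).\tag{13}$$

The base $\rho$ may differ from the one in Thm. V.6.

*Proof.* Cases (i) and (iii) follow from (2). In case (ii), (2) shows that $\Delta(m)$ is positive and tends to zero exponentially.

By Prop. V.9, valid controllers for $\mathcal N$ exist and the infimum of their costs is $J^\star$. Prop. V.3 therefore gives $V(x_0)=J^\star$ for $\mathcal N$ as well. Counting nodes in Prop. V.9, we obtain

$$\Delta_{\mathcal N}(m+1)\le\Delta(m)\le\Delta_{\mathcal N}(m).$$

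Since $\Delta(m)>0$, the second case of Prop. V.3 applies. It gives (13) with $\rho=e^{-\gamma}$, and exponential decay forces $\gamma>0$. ∎

**Remark V.11 (Coins).** A fixed positive number of fair coins per stage can be made part of the state of $\mathcal M$. This leaves $J^\star$ unchanged and removes all sure circuits. Controllers with such coins therefore either attain $J^\star$ or need $\Theta(\log(1/\varepsilon))$ memory states for accuracy $\varepsilon$.

**Remark V.12 (Complexity).** The polynomial bounds above refer to a given Rabin automaton, which can be doubly exponential in the formula. The marked MDP is at least exponential in $|Q|$, and we give no efficient algorithm for the exponents in (13). Sec. VI shows that computing its base is NP-hard.

## VI. Case Study

**Pickup and delivery.** We add a charging requirement to the task studied in [1]. From the pickup state, a robot moves to a road state. At each stage on the road it slips and stays with probability $\sigma\le1/2$, and otherwise reaches the dropoff state. From there it returns to pickup, either directly or through a charger. Every stage costs one, $\pi=\mathtt{pickup}$, and

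$$\psi=\Box\big(\mathtt{pickup}\Rightarrow\bigcirc(\neg\mathtt{pickup}\ \mathcal U\ \mathtt{dropoff})\big)\wedge\Box\Diamond\mathtt{charge}.$$

Here $J^\star=2+1/(1-\sigma)$, and the gap is the fraction of cycles that use the charger. If $\sigma=0$, a recurrent class is a loop with at most $m$ pickups and at least one charge, so $\Delta(m)=1/m$.

If $\sigma>0$, the robot can charge only after at least $m-1$ slips in the current cycle. This uses $m$ memory states and has gap $\sigma^{m-1}$. Both circuits of the core are noisy, pass through the road state and have weight at most $\ln(1/\sigma)$. Prop. IV.4 therefore gives $\Delta(m)=\Theta(\sigma^m)$. For a gap of $10^{-9}$, ten memory states suffice when $\sigma=0.1$, whereas the noiseless robot needs $10^9$.

In the next two examples $\pi$ holds everywhere. The first transition chooses one of the states $t_1,\dots,t_r$ uniformly, and this choice selects a task. States $e_i$ cost two and all others cost one, so $J^\star=1$. State names in formulas abbreviate Boolean formulas over a binary encoding of the states.

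**Iterated logarithms.** Add states $a_0,\dots,a_r$ and $b_i,e_i$ for $1\le i\le r$. The states $t_i$, $b_i$ and $e_i$ lead to $a_i$. At $a_i$ the robot may stay or move to a neighboring state $a_{i\pm1}$. For $i\ge1$ it may also move to $e_i$, or *toss*, which leads to $a_i$ or $b_i$ with equal probability. Let

$$\psi=\bigwedge_{i=1}^r\Big(\bigcirc t_i\Rightarrow\big(\Box\Diamond e_i\wedge\Diamond\Box(a_{i-1}\vee a_i\vee b_i\vee e_i)\big)\Big).$$

Different tasks need different recurrent classes. In a best controller, each task has a class with excess cost at most $r\Delta(m)$. The core for task $i$ has states $a_{i-1},a_i,b_i$. Props. IV.3 and IV.4 thus reduce the gap to the packing problem (8) for these cores.

In an integer packing for task $i$, replacing a sure circuit through $a_i$ by a toss self-loop neither raises a load nor lowers the score. So it suffices to use $u_i$ toss circuits at $a_i$ and $z_i$ sure self-loops at $a_{i-1}$. We must maximize

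$$\min_i\big(u_i\ln2+\ln(1+z_i)\big)\quad\text{subject to}\quad z_1\le m,\quad u_i+z_{i+1}\le m\ \ (i<r),\quad u_r\le m.$$

The optimum is at least $m\ln2$, which forces $z_{i+1}\le\log_2(1+z_i)$ at a maximizer. Hence $z_r=O(\Lambda_{r-1})$, and the optimum is at most $m\ln2+\Lambda_r+O(1)$. Taking $z_1=m$, $z_{i+1}=\frac12\log_2(1+z_i)$ and each $u_i$ as large as possible attains this bound up to $O(1)$. Therefore

$$\Delta(m)=\Theta\big(2^{-m}/\Lambda_{r-1}\big).$$

For $r=1,2,3$ the rates are $2^{-m}/m$, $2^{-m}/\ln m$ and $2^{-m}/\ln\ln m$. No fixed number of factors suffices in (13).

**Hardness of the base.** Let $G$ be a graph on $\{1,\dots,r\}$ with chromatic number $\chi$. Use states $a$, $b$ and $e_1,\dots,e_r$. The states $t_i$, $b$ and $e_i$ lead to $a$. At $a$ the robot either tosses between $a$ and $b$ or moves to some $e_i$. Let

$$\psi=\bigwedge_{i=1}^r\Big(\bigcirc t_i\Rightarrow\big(\Box\Diamond e_i\wedge\bigwedge_{j\text{ adjacent to }i}\Box\neg e_j\big)\Big).$$

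The formula $\phi$ has a Rabin automaton of polynomial size, since only the selected task must be monitored.

In a best controller, choose for each task a recurrent class with excess cost at most $r\Delta(m)$. Adjacent tasks receive different classes, so at least $\chi$ classes are chosen. One of them has at most $m/\chi$ nodes over $a$. Every circuit of the core passes through $a$ and has weight $\ln2$, so Prop. IV.4 gives $\Delta(m)=\Omega(2^{-m/\chi})$.

Conversely, partition $G$ into $\chi$ independent sets. Apply Prop. IV.3 to each, with $m/\chi-O(1)$ toss circuits, using only its own states $e_i$ and a walk $\omega$ through all of them. This gives

$$\Delta(m)=\Theta\big(2^{-m/\chi}\big).$$

The base in (13) is thus at most $2^{-1/3}$ exactly when $G$ is 3-colorable. Computing it is NP-hard even when the automaton is part of the input.

## VII. Conclusions

For finite MDPs with positive costs and an almost-sure LTL constraint, we have determined the suboptimality of deterministic finite-memory control up to factors that depend only on the instance. The memory needed for accuracy $\varepsilon$ is bounded, logarithmic in $1/\varepsilon$ or linear in $1/\varepsilon$. For rational data, the applicable case can be decided in time polynomial in the size of the product. When every circuit of the plant contains a random transition, logarithmic memory always suffices.

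We have not determined the leading constants in these laws. Whether similar laws hold when the environment is partly adversarial also remains open.

## References

[1] X. C. Ding, S. L. Smith, C. Belta, and D. Rus, "MDP optimal control under temporal logic constraints," arXiv:1103.4342, 2011.

[2] M. Svoreňová, I. Černá, and C. Belta, "Optimal control of MDPs with temporal logic constraints," arXiv:1303.1942, 2013.

[3] K. Chatterjee, T. A. Henzinger, and M. Jurdziński, "Mean-payoff parity games," in *Proc. LICS*, 2005.

[4] K. Chatterjee and L. Doyen, "Energy and mean-payoff parity Markov decision processes," in *Proc. MFCS*, 2011.

[5] Y. Chen et al., "Optimal control of Markov decision processes for efficiency with linear temporal logic tasks," arXiv:2403.18632, 2024.

[6] A. Velasquez et al., "Controller synthesis for omega-regular and steady-state specifications," arXiv:2106.02951, 2021.

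[7] K. Chatterjee, Z. Křetínská, and J. Křetínský, "Unifying two views on multiple mean-payoff objectives in Markov decision processes," arXiv:1502.00611, 2015.

[8] V. Bruyère, E. Filiot, M. Randour, and J.-F. Raskin, "Meet your expectations with guarantees: Beyond worst-case synthesis in quantitative games," arXiv:1309.5439, 2013.

[9] M. Dantam and R. Mayr, "Finite-memory strategies for almost-sure Energy-MeanPayoff objectives in MDPs," arXiv:2404.14522, 2024.

[10] T. M. Cover, "Hypothesis testing with finite statistics," *Annals of Mathematical Statistics*, vol. 40, 1969.

[11] T. Berg, O. Ordentlich, and O. Shayevitz, "Binary hypothesis testing with deterministic finite-memory decision rules," in *Proc. ISIT*, 2020.

[12] C. Baier and J.-P. Katoen, *Principles of Model Checking*. MIT Press, 2008.

[13] L. de Alfaro, *Formal Verification of Probabilistic Systems*. Ph.D. thesis, Stanford University, 1997.

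[14] A. J. Goldman and A. W. Tucker, "Theory of linear programming," in *Linear Inequalities and Related Systems*. Princeton University Press, 1956.

[15] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.

[16] K. Chatterjee, M. Chmelík, and M. Tracol, "What is decidable about partially observable Markov decision processes with ω-regular objectives," arXiv:1309.2802, 2013.
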